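\documentclass[12pt]{article}
\usepackage{amssymb,amsthm,amsmath,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cB}{\mathcal B}
\newcommand{\cV}{\mathcal V}
\newcommand{\cG}{\mathcal G}
\newcommand{\id}{\mathrm{id}}

\title{Wave interference at a compressor and the nonuniqueness of optimal nodal controls for gas flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the isothermal Euler equations on two pipes joined by a compressor. The flow is steered toward a subsonic steady state by minimizing an $H^2$ cost on a fixed finite time horizon, and the initial deviation lies in $H^2_0$. We prove that, in a sufficiently small ball, the initial deviations with uncountably many optimal controls are dense.

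We also find the Sobolev index at which the linear--quadratic approximation becomes valid. It gives the optimal value and all optimal controls to leading order as the deviation tends to zero in $H^3$. It fails along a sequence of smooth deviations that is bounded in $H^3$ and tends to zero in every $H^s$ with $s<3$. Both effects arise because the control can synchronize two short waves at the compressor at very low cost.
\end{abstract}

\section{Introduction}

Close to a steady target, a nonlinear tracking problem is expected to behave like its linearization: the optimal control should be unique, and a linear--quadratic problem should determine it to leading order. This principle underlies much of the local turnpike theory for nonlinear partial differential equations, see \cite{PZ}. For the viscous Burgers equation, uniqueness for small data is obtained from strict convexity in \cite{TZZ}. Taylor expansions of the value function are established for bilinear problems in \cite{BKP}.

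Examples of nonuniqueness have been obtained by a special choice of the target. Pighin \cite{Pi} constructs targets with at least two minimizers for semilinear elliptic equations. Christof and Hafemeyer \cite{CH} show that a desired state and a desired control with this property exist for a general class of non-affine control-to-state maps.

In this paper, we ask whether the optimal control is unique in the problem of Gugat, Herty, Schuster and Zhou \cite{GHSZ}. There the quasilinear two-pipe system of \cite{GH} is controlled at a compressor and at the two outer ends, and the state and the control are measured in $H^2$. For small initial deviations, \cite{GHSZ} proves the existence of optimal controls and, for short pipes, the exponential turnpike property. Uniqueness is not discussed. Since the target is an exact steady state and the deviation is as small as we like, the principle above suggests a positive answer.

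We show that the answer is negative. Fix any subsonic steady state with positive flow and nonnegative compressor power, and any finite horizon. Then, in a small ball of $H_0^2$, the initial deviations with \emph{uncountably many} optimal controls are \emph{dense} (Theorem \ref{thm:main}). The control constraints are inactive, and no symmetry is involved. Moreover, the linear--quadratic approximation is valid as the deviation tends to zero in $H^2_0\cap H^s$, $s\ge2$, if and only if $s\ge 3$ (Theorem \ref{thm:lq}). Here errors are measured relative to the $H^2$-size of the deviation. In particular, the value function has no second-order Taylor expansion in $H_0^2$ at the steady state.

The mechanism is the following. Let two pulses of width $1/k$ and $H^2$-size $\delta$ approach the compressor, one in each pipe. If they arrive together, the scattered waves partly cancel, and this saves a cost of order $\delta^2$. Since the wave speeds depend on the state, a smooth control of size $1/k$ shifts the relative arrival time by one pulse width. This pays off when $k\delta$, which is the $H^3$-size of the pulses, is large. If the second pipe carries several pulses, the control has to choose one of them.

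That a small long wave shifts the phase of a short one is the known reason why quasilinear solution maps fail to be uniformly continuous, see \cite{Kato,KoTz} and, for gas dynamics, \cite{KT}. Our description of short waves is in the spirit of geometric optics \cite{JMR}. Balancing two competing minima by a continuity argument appears in \cite{Pi}. Baire category arguments give dense sets of points with several nearest or farthest points for \emph{typical} sets in \cite{Za,DZ}, whereas our functional is fixed. To our knowledge, the effect of the phase shift on optimal controls has not been studied before.

We proceed in four steps. Section \ref{s2} recalls the optimal control problem. Section \ref{s3} computes the cost of short waves. Nonuniqueness is proved in Section \ref{s4}, and the linear--quadratic approximation is treated in Section \ref{s5}. Some open questions are collected in Section \ref{s6}.

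\section{The optimal control problem}\label{s2}

\subsection{The model and the node conditions}

On two pipes of length $L$, the density $\rho$ and the mass flux $q$ satisfy
\[
\rho_t+q_x=0,\qquad q_t+\Big(\frac{q^2}{\rho}+a^2\rho\Big)_x=-f_g\frac{q|q|}{2D\rho}.
\]
The Riemann invariants $R_\pm=-q/\rho\mp a\ln\rho$ travel with the speeds $q/\rho\pm a$. The compressor power $u_0$ enters through
\begin{equation}\label{node}
q^{(1)}(L,t)=q^{(2)}(0,t),\qquad
u_0(t)=q^{(2)}(0,t)\Big[\Big(\frac{\rho^{(2)}(0,t)}{\rho^{(1)}(L,t)}\Big)^{\kappa}-1\Big],
\end{equation}
where $0<\kappa\le1$. At the outer ends, $R_+^{(1)}(0,t)=u_1(t)$ and $R_-^{(2)}(L,t)=u_2(t)$.

Throughout, we fix a horizon $T\in(0,\infty)$, constant controls $\bar u$ with $\bar u_0\ge0$, and a corresponding steady state with $0<\bar q/\bar\rho<a$ on both closed pipes. Constants may depend on these data. We do not assume that $L$ is small.

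\subsection{The system for the deviation}

We reverse the coordinate in the first pipe, so that the compressor is at $x=0$ in both. Let $r_1,r_2,r_3,r_4$ be the deviations of $R^{(1)}_+,R^{(2)}_-,R^{(1)}_-,R^{(2)}_+$ from the steady state, and let $v=u-\bar u$. We write $j'$ for the other index in the same pipe as $j$. On $\Omega=(0,L)\times(0,T)$ we have
\begin{equation}\label{sys}
\cL_jr_j=g_j(x,r_j+r_{j'}),\qquad \cL_j=\partial_t+\lambda_j\partial_x,\qquad
\lambda_j=\bar\lambda_j(x)+\chi_j(r_j+r_{j'}).
\end{equation}
Here $\chi_1=\chi_3=\frac12$ and $\chi_2=\chi_4=-\frac12$. The functions $g_j$ and $\bar\lambda_j$ are smooth, $g_j(x,0)=0$, and $\bar\lambda_1,\bar\lambda_2<0<\bar\lambda_3,\bar\lambda_4$. The initial and boundary conditions are
\begin{equation}\label{bc}
r(\cdot,0)=\phi,\qquad r_i(L,\cdot)=v_i\quad(i=1,2),\qquad (r_3,r_4)=\Psi(v_0,r_1,r_2)\ \text{ at }x=0,
\end{equation}
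with a smooth map $\Psi$ such that $\Psi(0)=0$.

We need $D\Psi(0)$ explicitly. Let $m_i=a\bar\rho^{(i)}/\bar q$ at the compressor, so that $m_2\ge m_1>1$. The first variations in each pipe satisfy
\[
2a\,\delta\ln\rho=\delta R_--\delta R_+,\qquad -2a\,\delta\ln q=(m_i+1)\delta R_++(m_i-1)\delta R_- .
\]
Put $z=-2a\,\delta\ln q$, $y_1=(m_1+1)r_1$ and $y_2=(m_2-1)r_2$. Then the linearization of \eqref{node} reads
\begin{equation}\label{linnode}
r_3=\frac{z-y_1}{m_1-1},\qquad r_4=\frac{z-y_2}{m_2+1},\qquad
\frac{2a\,v_0}{\kappa(\bar q+\bar u_0)}=S\,(\xi_1y_1+\xi_2y_2-z),
\end{equation}
where
\[
S=\gamma_0+\frac1{m_1-1}+\frac1{m_2+1},\qquad S\xi_i=\frac1{m_i-1}+\frac1{m_i+1},\qquad \gamma_0=\frac{\bar u_0}{\kappa(\bar q+\bar u_0)}.
\]
In particular, both components of $\partial_{v_0}\Psi(0)$ are negative. Moreover,
\begin{equation}\label{xi}
0<\xi_1\le1,\qquad 0<\xi_2\le1.
\end{equation}
Indeed, $\xi_2\le1$ follows from $m_2\ge m_1$. The bound $\xi_1\le1$ holds because, by \eqref{node},
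\[
\gamma_0=\int_1^{m_2/m_1}y^{-\kappa-1}dy\ \ge\ 1-\frac{m_1}{m_2}\ \ge\ \frac1{m_1+1}-\frac1{m_2+1}.
\]

\subsection{The objective function}

We take $\phi$ in $X=H^2_0(0,L)^4$. The controls that are $C^1$-compatible with such data form the space
\[
U=\{v\in H^2(0,T)^3:\ v(0)=v'(0)=0\}.
\]
The symbol $\|\cdot\|$ denotes the $H^2$-norm on $X$ and on $U$.

As in \cite[Section 2.5]{GHSZ}, we rely on the standard theory of semi-global solutions \cite{BC,Li}. It gives $\epsilon(T)>0$ such that, for $\|\phi\|\le\epsilon(T)$ and $\|v_i\|_{H^2}\le\epsilon(T)$, problem \eqref{sys}--\eqref{bc} has a unique solution, and
\begin{equation}\label{wp}
\|r\|_{C^1(\bar\Omega)}+\|D^2r\|_{C([0,T];L^2(0,L))}+\|D^2r\|_{C([0,L];L^2(0,T))}\le C(\|\phi\|+\|v\|).
\end{equation}
The last term is the usual trace estimate, obtained by integrating \eqref{seq} below along characteristics. The solution $\hat r$ of the problem linearized at $r=0$ satisfies \eqref{wp} for all data. By \eqref{wp}, solutions are bounded in $C^{1,1/2}(\bar\Omega)$. Hence weak convergence of $(\phi,v)$ implies convergence of $r$ in $C^1(\bar\Omega)$.

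The problem $\mathcal P(T)$ of \cite{GHSZ} is to minimize
\[
J(\phi,v)=\int_0^T\|r(\cdot,t)\|^2_{H^2(0,L)}\,dt+\|v\|^2
\]
over all $v\in U$ with $\|v_i\|_{H^2}\le\epsilon(T)$. We denote its value by $V(\phi)$ and its set of minimizers by $\cM(\phi)$. This set is nonempty \cite[Theorem 2.2]{GHSZ}. Comparison with the control $0$ gives
\begin{equation}\label{cheap}
\|v\|^2\le V(\phi)\le C\|\phi\|^2,\qquad v\in\cM(\phi).
\end{equation}
Replacing $r$ by $\hat r$ defines a quadratic functional $\hat J$. Its minimum over $U$ is denoted by $\hat V(\phi)$, and its unique minimizer by $\hat v(\phi)$.

We call a pair $(\phi,v)$ \emph{small} if $\|\phi\|,\|v\|\le2\epsilon_1$. The number $\epsilon_1\le\epsilon(T)/2$ will be decreased finitely many times in Section \ref{s3}. Let $\cV$ be the ball $\{\|v\|\le\epsilon_1\}$ with the weak topology, which is compact and metrizable. Using \eqref{cheap}, we then choose $\epsilon_0\le\epsilon_1$ such that $\cM(\phi)\subset\cV$ for all $\phi$ in
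\[
\cB=\{\phi\in X:\|\phi\|<\epsilon_0\}.
\]
The ball $\cB$ carries the norm topology.

\section{The cost of short waves}\label{s3}

This section contains the analytic part of the proofs. It has three steps.
\begin{itemize}
\item[(1)] We show that the control can change which two characteristics meet at the compressor.
\item[(2)] We expand the cost along weakly convergent sequences of data.
\item[(3)] We show that two pulses are cheaper if they reach the compressor together.
\end{itemize}

\subsection{Arrival times}

Put $\tau_j(x)=-\int_0^x\bar\lambda_j^{-1}$, $t_0=0$, and $t_i=\tau_i(L)>0$ for $i=1,2$. The inflow boundary of $\cL_j$ consists of $\{t=0\}$ together with $\{x=L\}$ for $j=1,2$, and with $\{x=0\}$ for $j=3,4$. For a small pair, we label the characteristics by the solution of
\[
\cL_j\Lambda_j=0,\qquad \Lambda_j=t+\tau_j(x)\quad\text{on the inflow boundary}.
\]
The function $\Lambda_j-t-\tau_j$ has zero inflow values and the source $-\chi_j(r_j+r_{j'})\tau_j'$. This source is $C^1$ and vanishes at the inflow corner, because $\phi\in X$. Hence $\Lambda_j\in C^1(\bar\Omega)$ depends continuously on $r\in C^1(\bar\Omega)$, and $\|\Lambda_j-t-\tau_j\|_{C^1}\le C\|r\|_{C^1}$.

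For $i=1,2$, the characteristic that reaches the compressor at time $t$ has the label $\psi_i(t)=\Lambda_i(0,t)$. Let $0<3\sigma<\min\{T,t_1,t_2\}$. Once $\sigma$ is fixed, we take $\epsilon_1$ so small that $|\psi_i(t)-t|\le\sigma/8$ and $|\psi_i'-1|\le1/4$. Define
\[
\mu(\phi,v)=\psi_2\big(\psi_1^{-1}(\sigma)\big)\in[3\sigma/4,5\sigma/4].
\]
This is the label of the characteristic in the second pipe that meets the characteristic $\sigma$ of the first pipe.

\begin{lemma}\label{lem:time}
If $\sigma$ is sufficiently small, there is a bounded linear functional $\ell\ne0$ on $U$ such that, for small pairs,
\begin{align}
\|\tilde\psi_i-\psi_i\|_{C^0}+|\mu(\tilde\phi,\tilde v)-\mu(\phi,v)|&\le C\big(\|\tilde\phi-\phi\|_{C^0}+\|\tilde v-v\|_{C^0}\big),\label{timeA}\\
|\mu(\phi,v+w)-\mu(\phi,v)-\ell(w)|&\le C\big(\|\phi\|+\|v\|+\|w\|\big)\|w\|.\label{timeB}
\end{align}
\end{lemma}

\begin{proof}
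Let $\epsilon$ bound the norms of both pairs. Put $d=\tilde r-r$ and $w=\tilde v-v$, and let $k_j(x)$ be the derivative of $g_j(x,\cdot)$ at $0$. Then
\[
\tilde\cL_jd_j=(k_j+O(\epsilon))(d_j+d_{j'}),\qquad (d_3,d_4)=(D\Psi(0)+O(\epsilon))(w_0,d_1,d_2)\ \text{ at }x=0 .
\]
For such a system, the maximum norm of the solution is bounded by that of the data and of any additional source terms. To see this, integrate along characteristics, first for $j=1,2$ and then for $j=3,4$, and apply Gronwall's lemma. Furthermore,
\begin{equation}\label{labeldiff}
\tilde\cL_i(\tilde\Lambda_i-\Lambda_i)=-\chi_i(d_i+d_{i'})\,\partial_x\Lambda_i
\end{equation}
with zero inflow values. This proves \eqref{timeA}.

Now let $\tilde\phi=\phi$, and let $\hat r$ be the linearized solution with data $(0,w)$. It solves the system for $d$ up to errors $O(\epsilon\|w\|)$, so $\|d-\hat r\|_{C^0}\le C\epsilon\|w\|$. The characteristics are $O(\epsilon)$-close to the steady ones, and $\|\hat r\|_{C^1}\le C\|w\|$. Integrating \eqref{labeldiff}, we find for $t=\sigma+O(\epsilon)$ that $\tilde\psi_i(t)-\psi_i(t)=\theta_i+O(\epsilon\|w\|)$, where
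\[
\theta_i=-\chi_i\int_{\{\tau_i(x)<\sigma\}}\bar\lambda_i(x)^{-2}\,(\hat r_i+\hat r_{i'})(x,\sigma-\tau_i(x))\,dx .
\]
Since $\psi_i'=1+O(\epsilon)$, this gives \eqref{timeB} with $\ell(w)=\theta_2-\theta_1$.

Finally, take $w=(t^2,0,0)$. Then $\hat r=O(t^2)$, and one more integration along characteristics gives
\[
\hat r_1,\hat r_2=O(t^3),\qquad \hat r_j=\partial_{v_0}\Psi_j(0)\,(t+\tau_j(x))_+^2+O(t^3),\quad j=3,4.
\]
Both coefficients are negative, and $\chi_1=-\chi_2=\frac12$. Hence $\ell(w)\le-c\sigma^3+C\sigma^4$, which is negative for small $\sigma$.
\end{proof}

We fix such a $\sigma$, and a control $w^0\in U$ with $\ell(w^0)=1$. By \eqref{timeB}, after decreasing $\epsilon_1$,
\begin{equation}\label{open}
z\mapsto\mu(\phi,v+zw^0)\ \text{ has difference quotients in }[\tfrac12,2],
\end{equation}
as long as the pairs are small.

\subsection{Splitting of the objective function}

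Put $p=\partial_tr$ and $s=\partial_t^2r$. We differentiate \eqref{sys} and use the equations to eliminate $x$-derivatives. This gives $\cL_jp_j=\Gamma_j$ and
\begin{gather}
\cL_js_j=a_js_j+b_js_{j'}+f_j,\qquad \partial_x^2r_j=\lambda_j^{-2}s_j+\tilde f_j,\label{seq}\\
\cL_jp_{j'}=(1-\lambda_j/\lambda_{j'})\,s_{j'}+(\lambda_j/\lambda_{j'})\,\Gamma_{j'} .\label{transv}
\end{gather}
Here $a_j,b_j,f_j,\tilde f_j,\Gamma_j$ are smooth functions of $(x,r,p)$, and the last three vanish at $(r,p)=0$.

Let $h_j>0$ solve $\cL_jh_j=a_jh_j$, with $h_j=\lambda_j^2/\bar\lambda_j^2$ at $t=0$ and $h_j=1$ on the lateral inflow boundary. These values agree at the corner, so $h_j$ is continuous. Define a weight $W_j\ge0$ on $\mathbb R$ by
\begin{equation}\label{W}
\int_\Omega\lambda_j^{-4}h_j^2\,\eta(\Lambda_j)\,dx\,dt=\int_{\mathbb R}W_j\,\eta\qquad\text{for all }\eta\in L^1(\mathbb R).
\end{equation}
Thus $W_j(t)$ is the integral of $\lambda_j^{-4}h_j^2/\partial_t\Lambda_j$ with respect to $x$ along the characteristic with label $t$. It is continuous with compact support, and it depends continuously, in the maximum norm, on $r\in C^1(\bar\Omega)$. Also $W_3,W_4>0$ on $[0,T)$. We put $\omega_0=1$ and $\omega_i=1+W_i$ for $i=1,2$. For $t\in[0,T]$ we define the quadratic form
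\[
\cN_t(y_0,y_1,y_2)=\sum_{j=3,4}W_j(t)\,\big[D\Psi_j\cdot(y_0,h_1y_1,h_2y_2)\big]^2,
\]
where $h_i$ and the arguments of $D\Psi$ are evaluated at $(0,t)$. For other $t$ we set $\cN_t=0$.

The \emph{signals} of a pair $(\phi,w)\in X\times U$ are its second derivatives as functions of the label:
\[
Y_j=(\phi_j\circ\tau_j^{-1})''\quad(1\le j\le4),\qquad Z_i(t)=w_i''(t-t_i)\quad(0\le i\le2).
\]
They are extended by zero to $\mathbb R$. We write $Y=(0,Y_1,Y_2)$ and $Z=(Z_0,Z_1,Z_2)$. Composition with $\psi=(\id,\psi_1,\psi_2)$ is understood componentwise.

To treat fixed and vanishing amplitudes together, let
\[
J^\epsilon(\phi,w)=\epsilon^{-2}J(\epsilon\phi,\epsilon w)\quad(0<\epsilon\le1),\qquad J^0=\hat J.
\]

\begin{lemma}\label{lem:split}
Let $\epsilon_n\to\epsilon$ in $[0,1]$, and let $(\phi^n,w^n)\rightharpoonup0$ in $X\times U$ have the signals $Y_j^n,Z_i^n$. Assume that the pairs $\epsilon_n(\phi+\phi^n,w+w^n)$ are small, and let $\psi^n$ belong to these pairs. Let $W_j,\omega_i,\cN_t$ belong to the limit pair $\epsilon(\phi,w)$. Then
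\begin{align}
J^{\epsilon_n}(\phi+\phi^n,w+w^n)={}&J^\epsilon(\phi,w)+\sum_{j=1}^4\int W_j(Y_j^n)^2+\sum_{i=0}^2\int\omega_i(Z_i^n)^2\notag\\
&+\int_0^T\cN_t\big((Y^n+Z^n)\circ\psi^n\big)\,dt+o(1).\label{split}
\end{align}
\end{lemma}

\begin{proof}
Let $r^n$ be the $n$-th state divided by $\epsilon_n$, or the linearized solution if $\epsilon_n=0$. Define $r$ in the same way for the limit. By \eqref{wp} and the uniqueness of $C^1$-solutions, $r^n\to r$ in $C^1(\bar\Omega)$ and $D^2r^n\rightharpoonup D^2r$ in $L^2(\Omega)$. All coefficients and lower-order terms in the rescaled equations \eqref{seq}--\eqref{transv} therefore converge uniformly, and the speeds converge in $C^1$. Expanding the squares, we obtain
\begin{equation}\label{expand}
J^{\epsilon_n}(\phi+\phi^n,w+w^n)-J^\epsilon(\phi,w)=\sum_{j}\int_\Omega\lambda_j^{-4}(s_j^n-s_j)^2+\|Z^n\|_{L^2}^2+o(1).
\end{equation}

\textbf{Transport of $s_j^n-s_j$.} Let $\eta^n$ be bounded in $L^2(\mathbb R)$, and suppose that
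\begin{equation}\label{transport}
s_j^n-s_j=h_j\cdot(\eta^n\circ\Lambda_j^n)+o(1)
\end{equation}
holds in $L^2$ on the inflow boundary. We claim that it then holds in $L^2(\Omega)$ and in $L^2(\{x=0\})$.

Consider the solution operators of $\cL_j^n-a_j^n$. They map inflow values and sources in $L^2$ to the solution in $L^2(\Omega)$ and its trace in $L^2(\{x=0\})$. By integration along characteristics, they are uniformly bounded and converge on continuous data. Hence they converge strongly.

Let $\delta>0$. Since $1-\lambda_j/\lambda_{j'}>1$, there is a smooth function $\beta$ with $|b_j-\beta(1-\lambda_j/\lambda_{j'})|<\delta$ on $\bar\Omega$. By \eqref{seq} and \eqref{transv}, the function $z^n=s_j^n-\beta p_{j'}^n$ satisfies
\[
(\cL_j^n-a_j^n)z^n=\big[b_j^n-\beta(1-\lambda_j^n/\lambda_{j'}^n)\big]s_{j'}^n+\text{a uniformly convergent term}.
\]
For large $n$, the first term on the right has $L^2$-norm at most $C\delta$, with $C$ independent of $\delta$. The same holds in the limit equation for $z=s_j-\beta p_{j'}$. The function $h_j^n\cdot(\eta^n\circ\Lambda_j^n)$ solves the homogeneous equation. Hence, in both norms,
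\[
\limsup_{n\to\infty}\big\|z^n-z-h_j^n\cdot(\eta^n\circ\Lambda_j^n)\big\|_{L^2}\le C\delta .
\]
Since $p^n\to p$ and $h_j^n\to h_j$ uniformly, and $\delta$ is arbitrary, the claim follows.

\textbf{The inflow values.} As $\phi^n\to0$ in $C^1$, at $t=0$ we have
\[
s_j^n-s_j=\lambda_j^2(\phi^n_j)''+o(1)=h_j\cdot(Y_j^n\circ\tau_j)+o(1).
\]
At $x=L$ we have $s_i^n-s_i=(w_i^n)''$. Thus \eqref{transport} holds for $i=1,2$ with $\eta^n=Y_i^n+Z_i^n$, and these two summands have disjoint supports.

Next we differentiate the node condition twice in time. The terms with $D^2\Psi$ converge uniformly, and the traces of $s_1^n,s_2^n$ are given by \eqref{transport}. Hence \eqref{transport} holds for $j=3,4$, with $\eta^n=Y_j^n$ for negative labels and
\[
\eta^n=D\Psi_j\cdot\big(Z_0^n,\ h_1\,(Y_1^n+Z_1^n)\circ\psi_1^n,\ h_2\,(Y_2^n+Z_2^n)\circ\psi_2^n\big)\quad\text{on }(0,T).
\]
We insert these expressions into \eqref{expand} and use \eqref{W} for the $n$-th pair. Since $W_j^n\to W_j$ uniformly, we obtain \eqref{split}.
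\end{proof}

\begin{remark}\label{rem:closed}
With $\epsilon_n=1$, the lemma shows that $J$ is continuous and weakly sequentially lower semicontinuous on small pairs. Consequently the graph of $\cM$ is closed in $\cB\times\cV$. Note also that $\psi^n$ cannot be replaced by its limit in \eqref{split}, because the signals may vary on shorter and shorter scales.
\end{remark}

\subsection{Interference of pulses}

For $t\le2\sigma$, the signals $Z_1,Z_2$ have not yet reached the compressor, and only $Z_0$ can respond to incoming waves. We therefore consider
\begin{equation}\label{Q}
\min_{z_0\in\mathbb R}\big\{z_0^2+\cN_t(z_0,y_1,y_2)\big\}=Q_{11}(t)y_1^2+2Q_{12}(t)y_1y_2+Q_{22}(t)y_2^2 .
\end{equation}
The minimizer has the form $z_0=P_1(t)y_1+P_2(t)y_2$ with continuous coefficients.

\begin{lemma}\label{lem:Q}
If $\epsilon_1$ is sufficiently small, then $Q_{12}\le-c<0$ on $[0,2\sigma]$ for all small pairs.
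\end{lemma}

\begin{proof}
By continuity, it suffices to show $Q_{12}(t)<0$ at the steady state. We multiply $y_1,y_2$ by suitable positive factors and use the variable $z$ from \eqref{linnode}. With $y_0=\xi_1y_1+\xi_2y_2$ and positive numbers $c_0,c_1,c_2$, the minimum \eqref{Q} becomes
\[
\min_z\sum_{i=0}^2c_i(z-y_i)^2=\frac{c_0c_1(y_0-y_1)^2+c_0c_2(y_0-y_2)^2+c_1c_2(y_1-y_2)^2}{c_0+c_1+c_2}.
\]
The coefficient of $2y_1y_2$ in the numerator is
\[
-c_0c_1(1-\xi_1)\xi_2-c_0c_2\,\xi_1(1-\xi_2)-c_1c_2,
\]
which is negative by \eqref{xi}.
\end{proof}

Fix $F\in C_c^\infty(-1,1)$ with $\|F''\|_{L^2}=1$. Let $i\in\{1,2\}$, $\varsigma\in[\sigma/2,3\sigma/2]$, and let $k$ be large. The \emph{pulse} $\Pi_i^k[\varsigma]\in X$ has the $i$-th component
\[
k^{-3/2}F\big(k(\tau_i(x)-\varsigma)\big),
\]
and its other components vanish. Its norm is of order one, and it tends weakly to zero as $k\to\infty$. Its signal is $k^{1/2}F''(k(t-\varsigma))$.

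For a small pair, put $t_*=\psi_1^{-1}(\sigma)$, $\varrho=\psi_2'(t_*)/\psi_1'(t_*)$, and
\[
e_i(\varsigma)=W_i(\varsigma)+\frac{Q_{ii}}{\psi_i'}\big(\psi_i^{-1}(\varsigma)\big),\qquad
G(\vartheta)=-\frac{2Q_{12}(t_*)}{\psi_1'(t_*)}\int F''(y)\,F''(\varrho y+\vartheta)\,dy .
\]
We will see that $e_i$ is the cost of a single pulse, and that $G$ is the gain from interference. We have $\varrho=1+O(\epsilon_1)$. By Lemma \ref{lem:Q}, after a last decrease of $\epsilon_1$, there are constants $0<c_*\le1\le C_*$ such that, for all small pairs,
\begin{equation}\label{G}
0\le e_i\le C_*,\qquad G(0)\ge c_*,\qquad G(\vartheta)=0\quad\text{for }|\vartheta|\ge3 .
\end{equation}

\begin{lemma}\label{lem:pulse}
In the setting of Lemma \ref{lem:split}, let $A>0$, $k=k_n\to\infty$, and
\[
\phi^n=A\,\Pi_1^k[\sigma]+A\sum_\nu c_\nu\,\Pi_2^k[\varsigma_\nu]+o(1)\quad\text{in }X.
\]
The sum has a fixed number of terms. The coefficients $c_\nu\ge0$ and the centers $\varsigma_\nu\in[\sigma/2,3\sigma/2]$ may depend on $n$. Assume that $\sum c_\nu\le1$ and that the centers are at least $10/k$ apart. Let $\mu_n$ be the value of $\mu$ for the $n$-th pair, let $e_i,G$ belong to the limit pair, and put
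\[
E_n=J^\epsilon(\phi,w)+A^2\Big[e_1(\sigma)+\sum_\nu c_\nu^2e_2(\varsigma_\nu)-\sum_\nu c_\nu G\big(k(\mu_n-\varsigma_\nu)\big)\Big].
\]
\begin{itemize}
\item[(i)] We have $J^{\epsilon_n}(\phi+\phi^n,w+w^n)\ge E_n+o(1)$.
\item[(ii)] If $w^n\to0$ strongly, there are $\zeta^n\in U$ with $\|\zeta^n\|\le CA$ such that
\[
J^{\epsilon_n}(\phi+\phi^n,w+w^n+\zeta^n)=E_n+o(1),
\]
provided that the modified pairs are still small.
\end{itemize}
\end{lemma}

\begin{proof}
The term $o(1)$ in $\phi^n$ contributes $o(1)$ to the signals in \eqref{split}. All pulses arrive during $(0,2\sigma)$, where $Z_i^n\circ\psi_i^n=0$ for $i=1,2$. By \eqref{split} and \eqref{Q}, the cost is therefore at least
\begin{equation}\label{lower}
J^\epsilon(\phi,w)+\sum_{i=1}^2\int W_i(Y_i^n)^2+\sum_{i,l=1}^2\int_0^{2\sigma}Q_{il}\,(Y_i^n\circ\psi_i^n)(Y_l^n\circ\psi_l^n)\,dt+o(1).
\end{equation}
The pulses in the second pipe have disjoint supports, and $\psi^n\to\psi$ in $C^1$. Hence the squares give the terms with $e_1$ and $e_2$. In the mixed term we substitute $y=k(\psi_1^n(t)-\sigma)$. Uniformly for $|y|\le1$,
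\[
k(\psi_2^n(t)-\varsigma_\nu)=k(\mu_n-\varsigma_\nu)+\varrho y+o(1).
\]
This gives the terms with $G$ and proves (i).

For (ii), consider one summand $c\,\Pi_i^k[\varsigma]$ of $\phi^n$. Put $t_\varsigma=(\psi_i^n)^{-1}(\varsigma)$ and $b=\psi_i'(t_\varsigma)$, and form the function
\[
c\,P_i(t_\varsigma)\,b^{-2}k^{-3/2}F\big(kb(t-t_\varsigma)\big).
\]
Let $\zeta_0^n$ be the sum of these functions, and let $\zeta_1^n=\zeta_2^n=0$. Then $\zeta^n\rightharpoonup0$, $\|\zeta^n\|\le CA$, and
\[
(\zeta_0^n)''=P_1\,Y_1^n\circ\psi_1^n+P_2\,Y_2^n\circ\psi_2^n+o(1)\quad\text{in }L^2 .
\]
By \eqref{timeA}, adding $\zeta^n$ to the control changes $\psi^n$ by $O(k^{-3/2})=o(1/k)$. Thus $Y^n\circ\psi^n$ changes by $o(1)$ in $L^2$. For the modified controls, \eqref{split} is therefore equal to \eqref{lower}.
\end{proof}

\section{Nonuniqueness of optimal controls}\label{s4}

We can now state the main result.

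\begin{theorem}\label{thm:main}
Let $T$ and the steady state be as in Section \ref{s2}. There is $\epsilon_0>0$ such that the initial deviations for which $\mathcal P(T)$ has uncountably many optimal controls are dense in $\cB=\{\phi\in H_0^2(0,L)^4:\|\phi\|<\epsilon_0\}$. The control constraints are inactive at all these controls.
\end{theorem}

The proof works with families of initial data and needs two lemmas. Let $\Delta_N$ be the simplex of probability vectors in $\mathbb R^N$. Let $K=\prod_{N\ge2}\Delta_N$, with elements $\alpha=(\alpha^N)_{N\ge2}$. For a continuous family $\Phi:K\to\cB$, the set
\[
\cG(\Phi)=\{(\alpha,v)\in K\times\cV:\ v\in\cM(\Phi(\alpha))\}
\]
is compact by Remark \ref{rem:closed}.

\begin{definition}
An $N$-selector for $\Phi$ is a continuous map $\pi:\cG(\Phi)\to\{1,\dots,N\}$ such that $\pi(\alpha,v)=m$ implies $\alpha^N_m>0$.
\end{definition}

In our construction, $\alpha^N$ will list the amplitudes of $N$ pulses in the second pipe, and $\pi$ will record which of them an optimal control chooses. The first lemma is a variant of the Knaster--Kuratowski--Mazurkiewicz lemma.

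\begin{lemma}\label{lem:kkm}
Suppose that $\Phi$ has an $N$-selector $\pi_N$ for each $N$ in a set $I$. Then there are $\alpha\in K$ and a Borel probability measure on $\cM(\Phi(\alpha))$ under which each $\pi_N(\alpha,\cdot)$, $N\in I$, is uniformly distributed on $\{1,\dots,N\}$.
\end{lemma}

\begin{proof}
Let $I$ be finite. We freeze the other coordinates and work on $K_I=\prod_{N\in I}\Delta_N$, whose barycenter we denote by $b$. Each $v\in\cM(\Phi(\alpha))$ determines the vertex of $K_I$ with indices $(\pi_N(\alpha,v))_{N\in I}$. Let $\Sigma(\alpha)$ be the convex hull of these vertices. Each vertex occurs for a closed set of $\alpha$, so $\Sigma$ has a closed graph. By Kakutani's theorem \cite{Kak}, the map
\[
(\alpha,y)\mapsto\Big(\operatorname*{arg\,max}_{\alpha'\in K_I}\langle\alpha',b-y\rangle\Big)\times\Sigma(\alpha)
\]
has a fixed point $(\alpha,y)\in K_I\times K_I$.

Suppose that $y^N\ne b^N$ for some $N$. Then $\max_m(b_m^N-y_m^N)>0$, so $y_m^N<1/N$ whenever $\alpha_m^N>0$. By the selector property, $y_m^N=0$ whenever $\alpha_m^N=0$. This contradicts $\sum_my_m^N=1$. Hence $b\in\Sigma(\alpha)$, which is the assertion.

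For infinite $I$, we apply this to finite sets increasing to $I$. We obtain probability measures on the compact metrizable space $\cG(\Phi)$, each carried by the fiber over one point $\alpha_n$. Along a subsequence, $\alpha_n\to\alpha$ and the measures converge weakly. The limit is carried by the fiber over $\alpha$. Each set $\{\pi_N=m\}$ is open and closed, so its measure remains $1/N$.
\end{proof}

\begin{lemma}\label{lem:dense}
For each $N\ge2$, the families with an $N$-selector form an open and dense subset of $C(K;\cB)$.
\end{lemma}

\begin{proof}
\textbf{Openness.} Let $\pi$ be a selector for $\Phi$. The compact sets $\pi^{-1}(m)$ have pairwise disjoint open neighborhoods $O_m\subset\{\alpha_m^N>0\}$ in $K\times\cV$. By compactness and Remark \ref{rem:closed}, $\cG(\tilde\Phi)\subset\bigcup_mO_m$ for all $\tilde\Phi$ uniformly close to $\Phi$. The map that equals $m$ on $O_m$ is a selector for $\tilde\Phi$.

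\textbf{Construction of a nearby family.} By uniform continuity, it suffices to approximate a family $\Phi$ that depends on finitely many factors of $K$. Let $K'$ be the product of these factors and $\Delta_N$, and let $d=\dim K'$. Let $A>0$ be arbitrarily small, and put
\[
\eta=\frac1{N(d+1)},\qquad \beta=\frac{c_*\eta}{2C_*},\qquad \gamma=\frac12A^2C_*\beta^2 .
\]
Define
\[
H(\alpha,v)=J(\Phi(\alpha),v)+A^2e_1(\sigma),\qquad H_*(\alpha)=\min_{v\in\cV}H(\alpha,v),
\]
where $e_1$ belongs to the pair $(\Phi(\alpha),v)$. The function $H$ is continuous for the norm topology and lower semicontinuous on $K'\times\cV$. Hence the minimum is attained and $H_*$ is lower semicontinuous.

Given $\alpha_0\in K'$, choose a minimizer $v^0$ of $H(\alpha_0,\cdot)$ and put $\varsigma=\mu(\Phi(\alpha_0),v^0)$. By \eqref{open}, for every $\alpha$ near $\alpha_0$ there is a control $v=v^0+zw^0$ with
\begin{equation}\label{local}
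\|v\|\le\tfrac32\epsilon_1,\qquad \mu(\Phi(\alpha),v)=\varsigma,\qquad H(\alpha,v)<H_*(\alpha)+\gamma .
\end{equation}
Now take the hat functions of a sufficiently fine triangulation of $K'$. They form a finite partition of unity $(\varphi_l)$, with at most $d+1$ nonzero functions at each point. For each $l$ there is $\varsigma_l\in[3\sigma/4,5\sigma/4]$ such that \eqref{local}, with $\varsigma=\varsigma_l$, has a solution $v$ whenever $\varphi_l(\alpha)>0$. After adding up functions with the same $\varsigma_l$, we may assume that the $\varsigma_l$ are distinct. Put
\[
\Phi^k(\alpha)=\Phi(\alpha)+A\,\Pi_1^k[\sigma]+A\beta\sum_l\sum_{m=1}^N\varphi_l(\alpha)\,\alpha_m^N\,\Pi_2^k\Big[\varsigma_l+\frac{10m}k\Big].
\]
Then $\|\Phi^k(\alpha)-\Phi(\alpha)\|\le CA$. In particular, $\Phi^k$ takes values in $\cB$ if $A$ is small.

\textbf{Every optimal control chooses a pulse.} We claim that, for large $k$, every $(\alpha,v)\in\cG(\Phi^k)$ satisfies
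\begin{equation}\label{choose}
\Big|\mu(\Phi^k(\alpha),v)-\varsigma_l-\frac{10m}k\Big|\le\frac3k\qquad\text{for some $(l,m)$ with }\alpha_m^N>0 .
\end{equation}
Otherwise \eqref{choose} fails along a sequence with $k=k_n\to\infty$, $\alpha_n\to\alpha$ and $v_n\rightharpoonup v\in\cV$. We apply Lemma \ref{lem:pulse}(i) with $\epsilon_n=1$. All terms with $G$ vanish by \eqref{G}, and hence
\begin{equation}\label{liminf}
\liminf_{n\to\infty}V(\Phi^k(\alpha_n))\ge H(\alpha,v)\ge H_*(\alpha).
\end{equation}

On the other hand, there is $(l,m)$ with $\varphi_l(\alpha)\alpha_m^N\ge\eta$. Let $\tilde v$ solve \eqref{local} with $\varsigma=\varsigma_l$. By \eqref{timeA} and \eqref{open}, there are $z_n\to0$ with
\[
\mu(\Phi^k(\alpha_n),\tilde v+z_nw^0)=\varsigma_l+10m/k .
\]
We apply Lemma \ref{lem:pulse}(ii). The modified pairs are small, and hence admissible, if $A$ is small. Only the term $(l,m)$ contributes to the sum with $G$. Therefore
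\[
\limsup_{n\to\infty}V(\Phi^k(\alpha_n))\le H_*(\alpha)+\gamma+A^2\big(C_*\beta^2-c_*\eta\beta\big)=H_*(\alpha)-\gamma .
\]
This contradicts \eqref{liminf} and proves the claim.

For large $k$, the closed intervals in \eqref{choose} are pairwise disjoint. By \eqref{timeA}, $\mu$ is continuous on $\cB\times\cV$. Thus $\pi(\alpha,v)=m$ defines an $N$-selector for $\Phi^k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The set $C(K;\cB)$ is open in the Banach space $C(K;X)$, so Baire's theorem applies to it. Let $\phi\in\cB$. By Lemma \ref{lem:dense}, arbitrarily close to the constant family $\phi$ there is a family $\Phi$ that has an $N$-selector for every $N\ge2$.

Lemma \ref{lem:kkm} gives $\alpha\in K$ and a probability measure on $\cM(\Phi(\alpha))$. For every $N$, each point lies in a set of measure $1/N$. So the measure has no atoms, and $\cM(\Phi(\alpha))$ is uncountable. The constraints are inactive because $\cM(\Phi(\alpha))\subset\cV$.
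\end{proof}

\begin{remark}
There is no conflict with the exponential turnpike theorem \cite[Theorem 4.1]{GHSZ}. Its proof uses only comparisons of costs, and it does not require the optimal control to be unique.
\end{remark}

\section{The linear--quadratic approximation}\label{s5}

We now compare $\mathcal P(T)$ with its linearization. Recall that $\|\cdot\|$ is the $H^2$-norm.

\begin{theorem}\label{thm:lq}
Let $T$ and the steady state be as in Section \ref{s2}.
\begin{itemize}
\item[(a)] For $\phi\in X\cap H^3(0,L)^4$ with $\|\phi\|_{H^3}\to0$,
\[
V(\phi)=\hat V(\phi)+o(\|\phi\|^2),\qquad \sup_{v\in\cM(\phi)}\|v-\hat v(\phi)\|=o(\|\phi\|).
\]
The same holds as $\phi\to0$ along any fixed ray in $X$.
\item[(b)] For every $N\ge2$ there are $c,C>0$ and, for all large $k$, nonzero data $\phi^k\in C_c^\infty(0,L)^4$ such that
\[
\|\phi^k\|_{H^s}\le Ck^{s-3}\quad(0\le s\le3),\qquad V(\phi^k)\le\hat V(\phi^k)-c\|\phi^k\|^2 .
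\]
Moreover, $\cM(\phi^k)$ contains $N$ controls whose mutual distances in the maximum norm are at least $c\|\phi^k\|$.
\end{itemize}
\end{theorem}

\begin{proof}
In both parts, the limit pair in Lemma \ref{lem:split} is the steady state. By \eqref{cheap}, the rescaled optimal controls are bounded, so they converge weakly along subsequences.

\textbf{Proof of (a).} It suffices to consider a sequence of data $\epsilon_n(\phi+\phi^n)$ with $\epsilon_n\to0$, $\|\phi+\phi^n\|=1$ and $\phi^n\rightharpoonup0$. By assumption, either $\epsilon_n\|\phi+\phi^n\|_{H^3}\to0$ or $\phi^n=0$.

We call a bounded sequence $y^n$ in $L^2(\mathbb R)$ \emph{slow} if
\[
\|y^n\|_{L^2(I_n)}\to0\qquad\text{and}\qquad\|y^n\circ\theta^n-y^n\|_{L^2}\to0
\]
for all sets $I_n$ of measure $O(\epsilon_n)$ and all maps $\theta^n$ with $\|\theta^n-\id\|_{W^{1,\infty}}=O(\epsilon_n)$. A constant sequence is slow. A bounded sequence is also slow if it vanishes outside a fixed bounded interval and has $H^1$-norm $o(1/\epsilon_n)$ on that interval. Indeed, in this case $\|y^n\|_{L^\infty}^2=o(1/\epsilon_n)$ and
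\[
\|y^n\circ\theta^n-y^n\|_{L^2}^2\le C\epsilon_n^2\|y^n\|_{H^1}^2+C\epsilon_n\|y^n\|_{L^\infty}^2 .
\]
Hence the signals $Y_j^n$ of $\phi^n=(\phi+\phi^n)-\phi$ are slow. Multiplying them by a piecewise continuous function with finitely many jumps preserves this property.

Consider the quadratic form
\[
\mathcal Q_t(y,z)=\sum_{i=0}^2\omega_i(t)z_i^2+\cN_t(y+z).
\]
Let $P(t)y$ minimize it over the subspace of all $z$ such that $z_i=0$ whenever $t\notin(t_i,t_i+T)$. The matrix $P$ is piecewise continuous, so $PY^n$ is slow. Since $\omega_i\ge1$, every $z$ in that subspace satisfies
\begin{equation}\label{square}
\mathcal Q_t(y,z)\ge\mathcal Q_t(y,Py)+|z-Py|^2 .
\end{equation}

Let $w\in U$ and $w^n\rightharpoonup0$. We extend $\psi^n_i$ to $\mathbb R$ with slope one, so that $\|\psi_i^n-\id\|_{W^{1,\infty}}=O(\epsilon_n)$. We change variables in the terms with $\omega_i$ and use that $Y^n$ is slow. Then \eqref{split} becomes
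\[
J^{\epsilon_n}(\phi+\phi^n,w+w^n)=\hat J(\phi,w)+\sum_j\int W_j(Y_j^n)^2+\int\mathcal Q_t(Y^n,Z^n\circ\psi^n)\,dt+o(1).
\]
Inequality \eqref{square} applies to $z=Z^n\circ\psi^n$ outside a set of times of measure $O(\epsilon_n)$. On that set, $Y^n\to0$ in $L^2$, and we use $\mathcal Q_t(y,z)\ge|z|^2$ instead. As $PY^n$ is slow,
\[
\|Z^n\circ\psi^n-PY^n\|_{L^2}=\|Z^n-PY^n\|_{L^2}+o(1).
\]
Also $\hat J(\phi,w)\ge\hat V(\phi)+\|w-\hat v(\phi)\|^2$. Altogether,
\begin{equation}\label{final}
J^{\epsilon_n}(\phi+\phi^n,w+w^n)\ge M_n+\|w-\hat v(\phi)\|^2+\|Z^n-PY^n\|_{L^2}^2+o(1),
\end{equation}
where
\[
M_n=\hat V(\phi)+\sum_j\int W_j(Y_j^n)^2+\int\mathcal Q_t(Y^n,PY^n)\,dt .
\]

Let $w_*^n\in U$ be the control with the signal $PY^n$. It tends weakly to zero, and equality holds in \eqref{final} for $(w,w^n)=(\hat v(\phi),w_*^n)$. Hence the rescaled optimal value is $M_n+o(1)$, and all rescaled optimal controls equal $\hat v(\phi)+w_*^n+o(1)$ in $U$. The same argument applies to $J^0=\hat J$, for which $\psi^n_i=\id$. It gives the same $M_n$ and $w_*^n$, and (a) follows.

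\textbf{Proof of (b).} Choose $A$ such that $A^2c_*/N=\hat J(0,10Nw^0)+2$, and put
\begin{align*}
\Phi^k(\alpha)&=\frac Ak\Big(\Pi_1^k[\sigma]+\sum_{m=1}^N\alpha_m^N\,\Pi_2^k\Big[\sigma+\frac{10m}k\Big]\Big),\\
B(\alpha)&=A^2\big(e_1(\sigma)+|\alpha^N|^2e_2(\sigma)\big).
\end{align*}
Then $\|\Phi^k(\alpha)\|_{H^s}\le Ck^{s-3}$ and $\|\Phi^k(\alpha)\|_{C^0}\le Ck^{-5/2}$. The estimates below are uniform in $\alpha$, because Lemma \ref{lem:pulse} allows the coefficients to depend on $n$.

Choose $m$ with $\alpha_m^N\ge1/N$. By Lemma \ref{lem:time}, the control $10m\,w^0/k$ gives $k(\mu-\sigma)\to10m$. Lemma \ref{lem:pulse}(ii) with $\epsilon_n=1/k$ yields, for large $k$,
\begin{equation}\label{gain}
k^2V(\Phi^k(\alpha))\le\hat J(0,10mw^0)+B(\alpha)-\frac{A^2c_*}N+o(1)\le B(\alpha)-1 .
\end{equation}
In the linearized problem, $\mu=\sigma$ for every control, and $G(-10m)=0$. Lemma \ref{lem:pulse}(i) with $\epsilon_n=0$ therefore gives
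\[
k^2\hat V(\Phi^k(\alpha))\ge B(\alpha)+o(1).
\]
This proves the gap between $V$ and $\hat V$, for every $\alpha$.

For large $k$, every optimal control satisfies $|k(\mu-\sigma)-10m|\le3$ for some $m$ with $\alpha_m^N>0$. Otherwise Lemma \ref{lem:pulse}(i) with $\epsilon_n=1/k$ would give $k^2V\ge B(\alpha)+o(1)$ along a sequence, contrary to \eqref{gain}. Thus $\Phi^k$ has an $N$-selector. By Lemma \ref{lem:kkm} with $I=\{N\}$, there is $\phi^k=\Phi^k(\alpha)$ for which all $N$ values of $m$ occur. The corresponding values of $\mu$ differ by at least $4/k$. By \eqref{timeA}, the controls differ by at least $c/k$ in the maximum norm.
\end{proof}

\begin{remark}
There is no quadratic form $\mathcal R$ on $X$ with $V(\phi)=\mathcal R(\phi)+o(\|\phi\|^2)$ as $\|\phi\|\to0$. The statement about rays in (a) would force $\mathcal R=\hat V$, and (b) excludes this.
\end{remark}

\section{Conclusions}\label{s6}

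For the $H^2$ tracking problem on two pipes with a compressor, smallness of the initial deviation in $H_0^2$ does not give uniqueness. A dense set of small deviations has uncountably many optimal controls. Any prescribed finite number of optimal controls is already reached by smooth deviations that are arbitrarily small in $H^s$, $s<3$. The index $3$ is the exact threshold for the linear--quadratic approximation. The mechanism is quasilinear: if the wave speeds did not depend on the state, the functional $\ell$ would vanish.

Two questions remain open. For deviations that are small in $H^3$, we have shown that all optimal controls agree to leading order, but not that they coincide. Also, our constants depend on $T$, and we have not treated the infinite horizon.

\end{document}
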